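\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\cl}{cl}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NX}{\mathcal{N}_X}
\newcommand{\eps}{\varepsilon}

\title{Exact penalty methods with adaptive discretization for generalized semi-infinite optimization without regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bigi and Tomassini proved that penalized cutting surface methods lead to stationary points of a semi-infinite problem when the data are Clarke regular and the index set is fixed. This paper extends their convergence and exact penalty theorems to problems in which the objective is only locally Lipschitz, the constraint is only upper semi-continuous, and the index set is any bounded map of the variables with a closed graph. Ordinary cuts fail in this setting, so they are replaced by cuts of the upper Moreau envelope of the value function. The subproblems need only be solved to approximate stationarity. Under a constraint qualification, a deterministic proximal variant for weakly convex objectives finds a feasible $\eps$-stationary point with $O(\eps^{-4})$ cuts if the value function is Lipschitz, and with $O(\eps^{-7})$ cuts in general. These bounds are free of the dimension, while deterministic methods based on ordinary cuts are shown to need exponentially many.
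\end{abstract}

\section{Introduction}

In a generalized semi-infinite program, an inequality has to hold for infinitely many indices, and the set of indices moves with the decision variables. Such models arise in design centering and in robust optimization with decision-dependent uncertainty (see, e.g. \cite{Still,SteinStill}). The problem studied here is
\begin{equation}\tag{GSIP}\label{gsip}
\min\ f(x)\qquad \text{s.t.}\quad g(x,y)\le 0\quad\forall y\in Y(x),\qquad x\in X,
\end{equation}
where $X\subseteq\R^n$ is closed and convex and $Y(x)\subseteq\R^m$. Standard semi-infinite programs correspond to a constant map $Y$.

Cutting surface methods go back to Blankenship and Falk \cite{BF}. They alternate between a problem with finitely many indices and the lower-level problem of finding a most violated one. If the former is nonconvex, usually only its stationary points can be computed, and one needs to know whether their limits are stationary. For a fixed index set, this was studied for smooth data in \cite{SK} and proved for nonsmooth data by Bigi and Tomassini \cite{BT}, whose work is the closest to ours. They show that cluster points of their penalty schemes are stationary if the penalty parameters are bounded or, for the basic scheme, if a constraint qualification holds at the point \cite[Theorems 9 and 11]{BT}. They also bound the parameters when $X$ is compact and the qualification holds everywhere \cite[Theorem 13]{BT}. They require $f$ and $g(\cdot,y)$ to be Clarke regular and $\partial_xg$ to be outer semi-continuous, and they list inexact subproblems and moving index sets as open directions.

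For moving index sets, the discretization and local methods known to us restrict the lower level. They use a grid that moves continuously with $x$ \cite{Still}, a smooth parametrization of $Y(x)$ \cite{SSK}, convexity \cite{SteinStill}, or calmness \cite{RPK}. The method in \cite{MT} solves its subproblems globally instead. Concerning complexity, $O(\eps^{-4})$ outer iterations are obtained in \cite{MY} for a fixed index set and a smooth constraint that is concave in $y$. The dimension-free bounds for Lipschitz constraints in \cite{GJ} need gradients of the constraint, which a lower-level solution does not supply once regularity is lost. Randomized methods based on function values \cite{KS} need a Lipschitz function and lose a factor $n$.

This work removes the regularity assumptions of \cite{BT} and lets the index set move. No convexity, constraint qualification or continuity is required of the lower level, so the value function may be discontinuous and the feasible set need not be closed. The main result (Theorem~\ref{thm:main}) states that a penalty method which accepts any approximate stationary point of its subproblems still has stationary cluster points. The exact penalty result is extended as well (Theorem~\ref{thm:exact}). The notions of stationarity and constraint qualification are exactly those of \cite{BT} whenever the value function is locally Lipschitz. Moreover, the iterates eventually satisfy all the constraints, and a proximal variant needs a number of cuts that depends on neither $n$ nor $m$ (Corollary~\ref{cor:count}).

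These results require a different kind of cut. The lower-level problem is allowed to move $x$ at a quadratic cost, so that the cuts approximate the upper Moreau envelope of the value function. This envelope is a classical tool \cite{LL}, and the fact that its slopes are supergradients of the original function is well known in the theory of viscosity solutions \cite{CIL}. It suits discretization because it commutes with maxima. The price is a lower-level problem in $n+m$ variables (see Remark~\ref{rem:oracle}).

Section~2 gathers the tools from nonsmooth analysis. Section~3 defines stationarity and relates it to the new cuts and to their penalization. Section~4 contains the algorithms with their convergence, exactness and complexity results. Section~5 gives examples which show that ordinary cuts do not suffice and that the accuracy required of the new ones cannot be relaxed.

\section{Mathematical toolbox}

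The normal cone of $X$ at $x$ is denoted by $\NX(x)$. For a possibly empty convex set $A$, let $\cone A:=\{0\}\cup\{ta: t>0,\ a\in A\}$.

The Clarke generalized gradient $\partial h$ of a locally Lipschitz function $h$ is locally bounded, has convex values and has a closed graph \cite[Section 2.1]{Clarke}. Put
\[
\partial_rh(x):=\co\bigcup_{\|z-x\|\le r}\partial h(z).
\]
By Carath\'eodory's theorem, if $x_k\to x$, $r_k\to0$ and $a_k\in\partial_{r_k}h(x_k)$, then $\{a_k\}$ is bounded and its cluster points lie in $\partial h(x)$.

Let $h:\R^n\to\R\cup\{-\infty\}$ be finite at $z$. A vector $\xi$ is a (proximal) \emph{supergradient} of $h$ at $z$ if, for some $c\ge0$,
\[
h(z')\le h(z)+\xi^\top(z'-z)+c\|z'-z\|^2\qquad\text{for all $z'$ near $z$.}
\]
Two standard facts will be used.
\begin{itemize}
\item[(F1)] If $h$ is Lipschitz near $x$, then $\partial h(x)$ is the convex hull of all limits of supergradients at points $z_k\to x$ (\cite[Theorem 2.6.1]{CLSW} applied to $-h$).
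\item[(F2)] Let $K$ be a compact metric space, let $b:K\to\R^n$ be continuous and let $c:K\to\R$ be upper semi-continuous. The subdifferential of $x\mapsto\max_{\omega\in K}\{b(\omega)^\top x+c(\omega)\}$ is the convex hull of the vectors $b(\omega)$ at the maximizers \cite[Theorem VI.4.4.2]{HUL}.
\end{itemize}

\section{Stationary points}

Only the following properties are assumed, unless more is stated.
\begin{itemize}
\item[\textbf{(H1)}] $X$ is nonempty, closed and convex, and $f:\R^n\to\R$ is locally Lipschitz.
\item[\textbf{(H2)}] The graph $\Gamma:=\{(x,y)\in\R^n\times\R^m:y\in Y(x)\}$ is nonempty and closed, and all the sets $Y(x)$ lie in one compact set. The function $g:\Gamma\to\R$ is upper semi-continuous and $g\le B$ for some $B\ge1$.
\end{itemize}

\subsection{Value function and stationarity}

The value function
\[
\varphi(x):=\max_{y\in Y(x)}g(x,y),\qquad \max\emptyset:=-\infty,
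\]
is upper semi-continuous, and the feasible set is $F:=\{x\in X:\varphi(x)\le0\}$. Its supergradients may be unbounded, so they are normalized before passing to the limit. For $r>0$ let
\[
S_r(x):=\{\xi:\ \xi\text{ is a supergradient of $\varphi$ at some $z$ with }\|z-x\|\le r,\ \varphi(z)\ge-r\},
\]
and define
\[
D_0(x):=\bigcap_{r>0}\cl\Big\{\frac{\xi}{1+\|\xi\|}:\xi\in S_r(x)\Big\},\qquad D(x):=\co D_0(x).
\]
These sets are empty if $\varphi(x)<0$, by upper semi-continuity.

\begin{definition}\label{def:stat}
A point $\bar x\in\cl F$ is \emph{stationary} for \eqref{gsip} if
\begin{equation}\label{eq:kkt}
0\in\partial f(\bar x)+\cone D(\bar x)+\NX(\bar x).
\end{equation}
A point $\bar x\in X$ satisfies the extended no-nonzero-abnormal-multiplier constraint qualification (\emph{eNNAMCQ}) if $0\notin D(\bar x)+\NX(\bar x)$.
\end{definition}

The bound $B$ in (H2) is not a restriction. Indeed, replacing $g$ with $\arctan g$ keeps $F$ and multiplies the supergradients at $z$ by $1/(1+\varphi(z)^2)$, which affects neither notion.

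The next lemma shows that Definition~\ref{def:stat} agrees with \cite[Definitions 1 and 3]{BT}.

\begin{lemma}\label{lem:lip}
Let $\varphi$ be Lipschitz near $\bar x\in X$. Then $\bar x$ is stationary if and only if $\varphi(\bar x)\le0$ and some $\lambda\ge0$ satisfies
\[
0\in\partial f(\bar x)+\lambda\partial\varphi(\bar x)+\NX(\bar x),\qquad\lambda\varphi(\bar x)=0.
\]
Moreover, eNNAMCQ holds at $\bar x$ if and only if $\varphi(\bar x)<0$ or $0\notin\partial\varphi(\bar x)+\NX(\bar x)$.
\end{lemma}

\begin{proof}
By continuity, $\bar x\in\cl F$ means $\varphi(\bar x)\le0$. If $\varphi(\bar x)<0$, both claims follow from $D(\bar x)=\emptyset$. If $\varphi(\bar x)\ge0$, then $D_0(\bar x)$ consists of the vectors $\xi/(1+\|\xi\|)$, where $\xi$ ranges over the limits in (F1). Hence $D(\bar x)$ and $\partial\varphi(\bar x)$ have the same set of positive multiples.
\end{proof}

For smooth data, the definition can be compared with conditions based on lower-level multipliers. Suppose
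\begin{equation}\label{eq:smooth}
Y(x)=\{y:\ v_j(x,y)\le0\ (j\in I),\ \ v_j(x,y)=0\ (j\in E)\},
\end{equation}
where $I$ and $E$ are finite and $g$ and the $v_j$ are continuously differentiable. Put $\mathcal L:=\alpha_0g-\sum_j\alpha_jv_j$. Let $J(x)$ be the set of all vectors $\nabla_x\mathcal L(x,y,\alpha)$ such that $y\in Y(x)$, $g(x,y)\ge0$ and
\begin{equation}\label{eq:fj}
\nabla_y\mathcal L(x,y,\alpha)=0,\quad\|\alpha\|_1=1,\quad\alpha_0\ge0,\quad \alpha_j\ge0\ \text{ and }\ \alpha_jv_j(x,y)=0\ \ (j\in I).
\end{equation}

\begin{lemma}\label{lem:smooth}
In this setting, let $\bar x\in X$ satisfy $0\notin\co J(\bar x)+\NX(\bar x)$. Then eNNAMCQ holds at $\bar x$, and \eqref{eq:kkt} implies $0\in\partial f(\bar x)+\cone\co J(\bar x)+\NX(\bar x)$.
\end{lemma}

\begin{proof}
It suffices to show that each $d\in D_0(\bar x)$ is a positive multiple of an element of $J(\bar x)$. Write $d=\lim\xi_k/(1+\|\xi_k\|)$, where $\xi_k$ is a supergradient at $z_k\to\bar x$ and $\liminf\varphi(z_k)\ge0$. Let $y_k$ attain $\varphi(z_k)$. For some $c_k$, the pair $(z_k,y_k)$ is a local maximizer of $g(z,y)-\xi_k^\top z-c_k\|z-z_k\|^2$ on $\Gamma$. The Fritz John rule gives $\alpha^k$ that satisfies \eqref{eq:fj} at $(z_k,y_k)$ together with $\nabla_x\mathcal L(z_k,y_k,\alpha^k)=\alpha_0^k\xi_k$.

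Along a subsequence $(y_k,\alpha^k)\to(y,\alpha)$, so $\alpha_0^k\xi_k\to b$ for some $b\in J(\bar x)$. The assumption gives $b\ne0$. Thus $\alpha_0^k>0$ for large $k$, and
\[
d=\lim_k\frac{\alpha_0^k\xi_k}{\alpha_0^k+\|\alpha_0^k\xi_k\|}=\frac{b}{\alpha_0+\|b\|}.\qedhere
\]
\end{proof}

At a feasible point, the inclusion in Lemma~\ref{lem:smooth} is the Karush--Kuhn--Tucker form of the condition of Jongen, R\"uckmann and Stein \cite{JRS}.

The algorithms produce the following approximate version of \eqref{eq:kkt}, which is in the spirit of the Goldstein conditions in \cite{GJ}.

\begin{definition}
A point $x\in X$ is \emph{$\eps$-critical with weight $\lambda\ge0$} if there are $a\in\partial_\eps f(x)$ and $\zeta\in\lambda\co S_\eps(x)$ such that
\begin{equation}\label{eq:crit}
(a+\zeta)^\top(x'-x)\ge-\eps(1+\|x'-x\|)\qquad\forall x'\in X.
\end{equation}
For $\lambda=0$ the requirement on $\zeta$ is read as $\zeta=0$. If in addition $x\in F$, then $x$ is \emph{$\eps$-stationary}.
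\end{definition}

\begin{proposition}\label{prop:limit}
Let $x_k\to\bar x$ and $\eps_k\to0$, where $x_k$ is $\eps_k$-critical with weight $\lambda_k$.
\begin{enumerate}
\item If eNNAMCQ holds at $\bar x$, then $\{\lambda_k\}$ is bounded and \eqref{eq:kkt} holds.
\item If $\varphi$ is Lipschitz near $\bar x$ and $\{\lambda_k\}$ is bounded, then \eqref{eq:kkt} holds.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $a_k,\zeta_k$ satisfy \eqref{eq:crit}. If $\lambda_k=0$, put $\Lambda_k:=0$. Otherwise, Carath\'eodory's theorem gives $\zeta_k=\sum_{i=1}^{n+1}\lambda_{ik}\xi_{ik}$ with $\xi_{ik}\in S_{\eps_k}(x_k)$, $\lambda_{ik}\ge0$ and $\sum_i\lambda_{ik}=\lambda_k$. In this case put
\[
\Lambda_k:=\sum_i\lambda_{ik}(1+\|\xi_{ik}\|)\ge\lambda_k,\qquad d_k:=\zeta_k/\Lambda_k.
\]
The vector $d_k$ is a convex combination of the $n+1$ vectors $\xi_{ik}/(1+\|\xi_{ik}\|)$. For every $r>0$ we have $S_{\eps_k}(x_k)\subseteq S_r(\bar x)$ when $k$ is large. Therefore $\{d_k\}$ is bounded and its cluster points lie in $D(\bar x)$.

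Suppose $\Lambda_k\to\infty$ along a subsequence. Dividing \eqref{eq:crit} by $\Lambda_k$ and taking a limit gives $d\in D(\bar x)$ with $-d\in\NX(\bar x)$. Hence $\{\Lambda_k\}$ is bounded in the first case. It is bounded in the second case too, since the $\xi_{ik}$ are eventually bounded by the Lipschitz constant. Consequently, along a subsequence $a_k\to a\in\partial f(\bar x)$ and $\zeta_k\to\zeta\in\cone D(\bar x)$, and \eqref{eq:crit} yields $-(a+\zeta)\in\NX(\bar x)$.
\end{proof}

\subsection{Cutting surface approximation}

Given $\tau>0$, each pair $\omega=(z,y)\in\Gamma$ defines the cut
\[
q_\tau(x,\omega):=g(z,y)-\frac{1}{2\tau}\|z-x\|^2.
\]
For a nonempty closed set $W\subseteq\Gamma$, let
\[
\varphi_{\tau,W}(x):=\max_{\omega\in W}q_\tau(x,\omega),\qquad
\varphi_\tau(x):=\varphi_{\tau,\Gamma}(x)=\max_{z\in\R^n}\Big\{\varphi(z)-\frac1{2\tau}\|z-x\|^2\Big\}.
\]
Then $\varphi_\tau\ge\varphi_{\tau,W}$ and $\varphi_\tau\ge\varphi$. Notice that the new index set $\Gamma$ does not move with $x$. A finite set $W$ gives finitely many explicit quadratic constraints. One may also put in $W$ all the pairs with a given $y$, which retains the whole surface $g(\cdot,y)$ in regularized form.

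By (H2), the maxima are attained in a compact subset of $W$ when $x$ ranges over a bounded set. Since $q_\tau(x,\omega)+\|x\|^2/(2\tau)$ is affine in $x$, the function $\varphi_{\tau,W}$ is locally Lipschitz and (F2) gives
\begin{equation}\label{eq:grad}
\partial\varphi_{\tau,W}(x)=\co\big\{(z-x)/\tau:\ \omega=(z,y)\in W,\ q_\tau(x,\omega)=\varphi_{\tau,W}(x)\big\}.
\end{equation}

The parameter $\tau$ has to be coupled with a tolerance $\delta$. Given $\eps\in(0,1]$ and $\rho\ge1$, a pair of positive numbers $(\tau,\delta)$ is \emph{admissible} if $\delta\le\tau\eps^2/(64\rho^2)$ and one of the following holds:
\begin{itemize}
\item[(a)] $\tau\le\eps^2/(16B)$, in which case we set $\ell:=2\sqrt{B/\tau}$;
\item[(b)] $\varphi$ is Lipschitz on $\R^n$ with constant $L$ and $\tau\le\eps/(2L+2)$, in which case we set $\ell:=L+1$.
\end{itemize}
In both cases $\ell\ge1$, $\tau\ell\le\eps/2$ and $2\delta\le\eps/2$.

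The next lemma takes over the role that regularity plays in \cite{BT}: the slope of a nearly active cut is close to a supergradient of $\varphi$ itself.

\begin{lemma}\label{lem:transfer}
Let $(\tau,\delta)$ be admissible for $(\eps,\rho)$, and let $x\in\R^n$ and $\omega=(z,y)\in\Gamma$ satisfy
\[
q_\tau(x,\omega)\ge\max\{\varphi_\tau(x),0\}-2\delta.
\]
Then $\|z-x\|\le\tau\ell$, and there is $\xi\in S_{\eps/2}(x)$ with $\|\xi-(z-x)/\tau\|\le\eps/(2\rho)$.
\end{lemma}

\begin{proof}
Put $Q(z'):=(\|z'-x\|^2+\|z'-z\|^2)/(2\tau)$. The function $\varphi-Q$ has a maximizer $\hat z$, because $\varphi$ is upper semi-continuous and bounded above. Comparing $\hat z$ with $z$ gives
\begin{equation}\label{eq:compare}
\varphi(\hat z)-\frac{\|\hat z-x\|^2}{2\tau}-\frac{\|\hat z-z\|^2}{2\tau}\ge q_\tau(x,\omega)\ge\max\{\varphi_\tau(x),0\}-2\delta.
\end{equation}
The first two terms add up to at most $\varphi_\tau(x)$, so $\|\hat z-z\|\le2\sqrt{\tau\delta}$. By maximality,
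\[
\xi:=\nabla Q(\hat z)=\frac{\hat z-x}{\tau}+\frac{\hat z-z}{\tau}=\frac{z-x}{\tau}+\frac{2(\hat z-z)}{\tau}
\]
is a supergradient of $\varphi$ at $\hat z$. Its distance from each of $(z-x)/\tau$ and $(\hat z-x)/\tau$ is at most $4\sqrt{\delta/\tau}\le\eps/(2\rho)\le1/2$.

In case (a), \eqref{eq:compare} and $g\le B$ bound both $\|z-x\|^2$ and $\|\hat z-x\|^2$ by $2\tau(B+2\delta)\le(\tau\ell)^2$. In case (b) the same bounds follow from $\|\xi\|\le L$. Finally, \eqref{eq:compare} gives $\varphi(\hat z)\ge-2\delta\ge-\eps/2$, hence $\xi\in S_{\eps/2}(x)$.
\end{proof}

\subsection{Stationarity under penalization}

The approximate constraint is tightened by $2\delta$, in the manner of the restrictions used in \cite{MT}, and then penalized:
\begin{equation}\tag{P$_W$}\label{pen}
\min_{x\in X}\ f(x)+\rho\max\{0,\varphi_{\tau,W}(x)+2\delta\}.
\end{equation}
A point $x\in X$ is \emph{stationary within $\eta$} for \eqref{pen} if $\|a+\lambda b+\nu\|\le\eta$ for some $a\in\partial f(x)$, $b\in\partial\varphi_{\tau,W}(x)$, $\nu\in\NX(x)$ and $\lambda\in[0,\rho]$, where
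\[
\lambda=0\ \text{ if }\varphi_{\tau,W}(x)<-2\delta,\qquad\lambda=\rho\ \text{ if }\varphi_{\tau,W}(x)>-2\delta.
\]
For $\eta=0$ this is the Clarke condition used in \cite{BT}, and every local minimizer satisfies it.

\begin{proposition}\label{prop:pen}
Let $(\tau,\delta)$ be admissible for $(\eps,\rho)$. Suppose that $x$ is stationary within $\eps/2$ for \eqref{pen} and that
\begin{equation}\label{eq:gap}
\varphi_\tau(x)<\max\{0,\varphi_{\tau,W}(x)+2\delta\}.
\end{equation}
Then $x$ is $\eps$-critical with a weight $\lambda\le\rho$. If $\varphi_{\tau,W}(x)>-2\delta$ then $\lambda=\rho$, and otherwise $\varphi(x)<0$.
\end{proposition}

\begin{proof}
Take $a,b,\nu,\lambda$ as above. If $\lambda=0$, put $\zeta:=0$. If $\lambda>0$, then $\varphi_{\tau,W}(x)\ge-2\delta$, so by \eqref{eq:gap} every pair in \eqref{eq:grad} meets the assumption of Lemma~\ref{lem:transfer}. Thus there is $\zeta\in\lambda\co S_\eps(x)$ with $\|\zeta-\lambda b\|\le\eps/2$. In both cases $\|a+\zeta+\nu\|\le\eps$, which implies \eqref{eq:crit}. The last claim follows from the choice of $\lambda$, from \eqref{eq:gap} and from $\varphi\le\varphi_\tau$.
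\end{proof}

\section{Algorithms}

Two algorithms are given. The first can be used with any solver that returns approximate stationary points of \eqref{pen}. The second only needs projections onto $X$ and comes with a bound on the number of cuts. In both, \emph{computing a cut at $x$} means finding $\omega\in\Gamma$ such that
\begin{equation}\label{eq:oracle}
q_\tau(x,\omega)>\varphi_\tau(x)-\delta.
\end{equation}

\begin{remark}\label{rem:oracle}
Suppose that the sets $\{z:y\in Y(z)\}$ are convex and the functions $g(\cdot,y)-\frac c2\|\cdot\|^2$ are concave. For $\tau<1/c$, the maximization in \eqref{eq:oracle} is then strongly concave in $z$, so nonconvexity comes only from $y$, as in the ordinary lower-level problem.

This covers \eqref{eq:smooth} with $E=\emptyset$ and Lipschitz gradients, after the max-min reformulation (see, e.g. \cite{GVJS}). There, the constraint is replaced by $\min\{1,g,\min_j(-v_j)\}$ over a fixed compact set containing all the $Y(x)$. The new value function is locally Lipschitz, and the points of $X$ at which it is negative are feasible for \eqref{gsip}.

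If $\varphi$ is merely Lipschitz with constant $L>0$, a cut can be computed from finitely many ordinary lower-level problems. It suffices to take the best $z$ in a $\delta/(3L)$-net of the ball of radius $\tau L$ around $x$.
\end{remark}

\subsection{Basic penalty algorithm}

Algorithm~\ref{alg1} adds cuts until the approximation is accurate at the trial point, as in the inner loop of \cite[Algorithm 2]{BT}. It then updates the penalty parameter. The set $W$ is chosen freely at the start of each outer iteration, so old cuts may be kept or discarded. As in \cite{BT}, the points in line~6 are assumed to exist, which is automatic when $X$ is compact.

\begin{algorithm}[h]
\caption{Basic penalty with envelope cuts}\label{alg1}
\begin{algorithmic}[1]
\State \textbf{input:} $\rho_0\ge1$, $\sigma>1$, $\{\eps_k\}\subset(0,1]$ with $\eps_k\to0$
\For{$k=0,1,\dots$}
\State Set $(\eps,\rho):=(\eps_k,\rho_k)$ and choose an admissible pair $(\tau,\delta)$
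\State Choose a nonempty closed set $W\subseteq\Gamma$
\Loop
\State Compute $u$ stationary within $\eps/2$ for \eqref{pen}
\State Compute a cut $\omega$ at $u$
\State \textbf{if} $q_\tau(u,\omega)\le\max\{\varphi_{\tau,W}(u),-2\delta\}+\delta$ \textbf{then} set $x_k:=u$ and \textbf{break}
\State Replace $W$ with a closed subset of $\Gamma$ that contains $W\cup\{\omega\}$
\EndLoop
\State Set $\rho_{k+1}:=\sigma\rho_k$ if $\varphi_{\tau,W}(x_k)>-2\delta$, and $\rho_{k+1}:=\rho_k$ otherwise
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Assume (H1) and (H2). Each inner loop of Algorithm~\ref{alg1} either ends or generates trial points without cluster points; in particular, it ends if $X$ is bounded. Suppose that all the inner loops end, and let $x_{k_j}\to\bar x$ be any convergent subsequence.
\begin{enumerate}
\item If $\{\rho_k\}$ is bounded, then $\varphi(x_k)<0$ for all large $k$. If moreover $\varphi$ is Lipschitz near $\bar x$, then $\bar x$ is stationary for \eqref{gsip}.
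\item If eNNAMCQ holds at $\bar x$, then $\varphi(x_{k_j})<0$ for all large $j$ and $\bar x$ is stationary for \eqref{gsip}, whether or not $\{\rho_k\}$ is bounded.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider an infinite inner loop with trial points $u_i$, cuts $\omega_i=(z_i,y_i)$ and values $s_i:=q_\tau(u_i,\omega_i)$. The test in line~8 always fails, so $-\delta<s_i\le B$ and $\|z_i-u_i\|^2\le2\tau(B+\delta)$. If $\{u_i\}$ has a cluster point, then $(u_i,z_i,s_i)$ converges along a subsequence. For $i<j$ the cut $\omega_i$ belongs to $W$ at step $j$, hence
\[
s_j>q_\tau(u_j,\omega_i)+\delta=s_i+\delta+\frac{\|z_i-u_i\|^2-\|z_i-u_j\|^2}{2\tau}.
\]
Letting $i,j\to\infty$ along the subsequence gives $0\ge\delta$, a contradiction.

When an inner loop ends, line~8 and \eqref{eq:oracle} imply \eqref{eq:gap}. Proposition~\ref{prop:pen} then yields the following property.
\begin{itemize}
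\item[(C)] The point $x_k$ is $\eps_k$-critical with a weight $\lambda_k\le\rho_k$. If $\rho_{k+1}>\rho_k$ then $\lambda_k=\rho_k$, and otherwise $\varphi(x_k)<0$.
\end{itemize}

1. A bounded sequence $\{\rho_k\}$ is eventually constant. By (C), the weights are bounded and $\varphi(x_k)<0$ for large $k$. Hence $\bar x\in\cl F$, and the second part of Proposition~\ref{prop:limit} applies.

2. By the first part of Proposition~\ref{prop:limit}, \eqref{eq:kkt} holds and $\{\lambda_{k_j}\}$ is bounded. If the penalty parameter were increased at infinitely many iterations $k_j$, the weights $\lambda_{k_j}=\rho_{k_j}$ at those iterations would diverge. Thus (C) gives $\varphi(x_{k_j})<0$ for large $j$, and $\bar x\in\cl F$.
\end{proof}

Under the assumptions of \cite{BT} the value function is locally Lipschitz. By Lemma~\ref{lem:lip}, the cluster points then have both properties stated in \cite[Theorem 9]{BT}. For the smooth problem \eqref{eq:smooth}, every cluster point with $0\notin\co J(\bar x)+\NX(\bar x)$ is a limit of feasible iterates and satisfies the multiplier rule of Lemma~\ref{lem:smooth}.

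\subsection{Proximal method}

In this subsection $X$ is compact, and $L_f$ is a bound on the norms of the elements of $\partial_1f(x)$ for $x\in X$. The objective will be linearized. This requires the following condition, which holds if $f$ is convex or has a Lipschitz gradient.
\begin{itemize}
\item[\textbf{(H3)}] There is $M\ge0$ such that $f(x')\ge f(x)+a^\top(x'-x)-\frac M2\|x'-x\|^2$ for all $x,x'\in X$ and $a\in\partial f(x)$.
\end{itemize}

Given $\eps$, $\rho$ and $\tau$, define
\[
G:=L_f+\rho\ell,\quad \kappa:=M+\frac\rho\tau,\quad T:=\Big\lceil\frac{16G^2}{\eps^2}+\frac{4\kappa}{G}\Big\rceil,\quad\gamma:=\frac1{GT^2},\quad\beta:=\frac{\eps}{2GT}.
\]
The tolerance $\delta$ is chosen so that $(\tau,\delta)$ is admissible and
\begin{equation}\label{eq:delta}
\rho\delta\le\frac{\eps^2}{32GT}.
\end{equation}

Each step of Algorithm~\ref{alg2} uses only the latest cut, and its proximal term is centered at an extrapolated point. A long step certifies descent and triggers a restart, while $T$ short steps certify approximate criticality. Restarting an inertial method once it has moved far enough is an idea from \cite{LiLin}. Averaging the gradients met along a short path to obtain a Goldstein-type certificate follows \cite{CMO}.

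\begin{algorithm}[h]
\caption{Penalty with inertial proximal steps}\label{alg2}
\begin{algorithmic}[1]
\State \textbf{input:} $x_{-1}\in X$, $\rho_0\ge1$, $\sigma>1$, $\{\eps_k\}\subset(0,1]$ with $\eps_k\to0$
\For{$k=0,1,\dots$}
\State Set $(\eps,\rho):=(\eps_k,\rho_k)$ and choose an admissible pair $(\tau,\delta)$ that satisfies \eqref{eq:delta}
\State Set $u_{-1}:=u_0:=x_{k-1}$
\For{$i=0,\dots,T-1$}
\State Compute $a_i\in\partial f(u_i)$ and a cut $\omega_i=(z_i,y_i)$ at $u_i$
\State Set $\theta_i:=\rho$ if $q_\tau(u_i,\omega_i)>-\delta$, and $\theta_i:=0$ otherwise
\State $w_i:=a_i+\theta_i(z_i-u_i)/\tau$
\State $u_{i+1}:=\arg\min\{w_i^\top x+\frac1{2\gamma}\|x-(2u_i-u_{i-1})\|^2:x\in X\}$
\State \textbf{if} $\|u_{i+1}-u_i\|>\beta$ \textbf{then} set $u_{-1}:=u_0:=u_i$ and \textbf{restart} the loop at $i=0$
\EndFor
\State \textbf{if} $\theta_i=0$ for some $i$ \textbf{then} set $x_k:=u_i$ and $\rho_{k+1}:=\rho_k$
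\State \textbf{else} set $x_k:=u_0$ and $\rho_{k+1}:=\sigma\rho_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:prox}
Assume (H1)--(H3) with $X$ compact, and put $\Delta:=\max_Xf-\min_Xf$. An outer iteration of Algorithm~\ref{alg2} computes at most
\begin{equation}\label{eq:count}
T\Big(1+\frac{32G(\Delta+\rho B)}{\eps^2}\Big)
\end{equation}
cuts. Property (C) holds, and therefore so do both conclusions of Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
Fix $k$ and let $\Phi:=f+\rho\max\{0,\varphi_\tau\}$. If $\theta_i=0$, then $\varphi_\tau(u_i)<0$ by \eqref{eq:oracle}. If $\theta_i=\rho$, then $q_\tau(u_i,\omega_i)\ge\max\{0,\varphi_\tau(u_i)\}-\delta$. In the latter case Lemma~\ref{lem:transfer} applies, and every $x$ satisfies
\[
\varphi_\tau(x)\ge q_\tau(x,\omega_i)=q_\tau(u_i,\omega_i)+\frac{(z_i-u_i)^\top(x-u_i)}\tau-\frac{\|x-u_i\|^2}{2\tau}.
\]
Together with (H3), this shows that in both cases $\|w_i\|\le G$ and
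\begin{equation}\label{eq:lower}
\Phi(x)\ge\Phi(u_i)+w_i^\top(x-u_i)-\frac\kappa2\|x-u_i\|^2-\rho\delta\qquad\forall x\in X.
\end{equation}

First, we bound the number of restarts. Put $d_i:=u_i-u_{i-1}$, so that $d_0=0$ and $\|d_i\|\le\beta$ whenever step $i$ is reached. The point $u_{i+1}$ is the projection of $u_i+d_i-\gamma w_i$ onto $X$, hence $\|d_{i+1}\|\le\|d_i-\gamma w_i\|$. Squaring and using \eqref{eq:lower} at $x=u_{i-1}$ gives
\[
\|d_{i+1}\|^2\le\|d_i\|^2+2\gamma\big(\Phi(u_{i-1})-\Phi(u_i)\big)+\gamma\kappa\beta^2+\gamma^2G^2+2\gamma\rho\delta.
\]
Each of the last three terms is at most $\beta^2/(4T)$, because of $T\ge4\kappa/G$, $T\ge16G^2/\eps^2$ and \eqref{eq:delta}, respectively. Summing at most $T$ such inequalities yields
\[
\|d_{i+1}\|^2\le2\gamma\big(\Phi(u_0)-\Phi(u_i)\big)+\tfrac34\beta^2.
\]
Thus every restart lowers $\Phi(u_0)$ by at least $\beta^2/(8\gamma)=\eps^2/(32G)$. The oscillation of $\Phi$ on $X$ is at most $\Delta+\rho B$, and \eqref{eq:count} follows.

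Now, consider the final pass, in which all the steps are short. Any two of its points are within $R:=T\beta=\eps/(2G)\le\eps/2$ of each other. Fix $x'\in X$. The optimality condition in line~9 reads
\[
(\gamma w_i+d_{i+1}-d_i)^\top(x'-u_{i+1})\ge0,
\]
and summation by parts gives
\[
\sum_{i=0}^{T-1}(d_{i+1}-d_i)^\top(x'-u_{i+1})=d_T^\top(x'-u_T)+\sum_{i=1}^{T-1}d_i^\top d_{i+1}\le\beta\big(\|x'-x_k\|+2R\big).
\]
Since $\beta/(\gamma T)=\eps/2$, the mean $\bar w$ of $w_0,\dots,w_{T-1}$ satisfies
\[
\bar w^\top(x'-x_k)\ge-\frac\eps2\big(\|x'-x_k\|+2R\big)-GR\ge-\frac\eps2\|x'-x_k\|-\eps.
\]
For each $i$ with $\theta_i=\rho$, replace $(z_i-u_i)/\tau$ by the element of $S_{\eps/2}(u_i)\subseteq S_\eps(x_k)$ provided by Lemma~\ref{lem:transfer}. This changes $\bar w$ by at most $\eps/2$. The mean of the $a_i$ lies in $\partial_\eps f(x_k)$. Hence $x_k$ is $\eps$-critical, and its weight is the mean of the $\theta_i$. This weight equals $\rho$ in line~13, while $\varphi(x_k)\le\varphi_\tau(x_k)<0$ in line~12. This proves (C), which is all that was used to derive the two conclusions of Theorem~\ref{thm:main}.
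\end{proof}

It remains to bound the penalty parameters. Say that \eqref{gsip} has \emph{margin} $\mu>0$ if, for all $x\in X$ and $\xi\in\co S_\mu(x)$, some $x'\in X$ satisfies
\begin{equation}\label{eq:margin}
\xi^\top(x'-x)<-\mu(1+\|x'-x\|).
\end{equation}
The first part of the next theorem extends \cite[Theorem 13]{BT}. The second part uses a known feasible point as a safeguard, as in \cite{LuZhang}, to dispense with the qualification at infeasible points.

\begin{theorem}\label{thm:exact}
Assume (H1) and (H2) with $X$ compact, and also (H3) for Algorithm~\ref{alg2}.
\begin{enumerate}
\item If eNNAMCQ holds on $X$, then \eqref{gsip} has some margin $\mu>0$. Under margin $\mu$, either algorithm can increase the penalty parameter at an iteration with $\eps_k\le\mu$ only if $\rho_k<(L_f+1)/\mu$. In particular, $\{\rho_k\}$ is bounded.
\item Let $\varphi$ be continuous on $X$, let eNNAMCQ hold on $F$, and let $x^\circ\in X$ satisfy $\varphi(x^\circ)<0$. Suppose that in Algorithm~\ref{alg1} the objective of \eqref{pen} is never larger at the trial point than at $x^\circ$. Then $\{\rho_k\}$ is bounded and all the cluster points of $\{x_k\}$ are stationary.
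\end{enumerate}
\end{theorem}

\begin{proof}
1. If there is no margin, then for each $j\ge1$ some $u_j\in X$ and $\xi_j\in\co S_{1/j}(u_j)$ violate \eqref{eq:margin} with $\mu=1/j$ for all $x'$. Multiplying by $\sqrt j$ shows that $u_j$ is $j^{-1/2}$-critical with weight $\sqrt j$ for the zero objective. This contradicts Proposition~\ref{prop:limit} at a cluster point of $\{u_j\}$.

If the parameter is increased at iteration $k$, then (C) gives \eqref{eq:crit} with $\zeta=\rho_k\xi$ and $\xi\in\co S_{\eps_k}(x_k)$. When $\eps_k\le\mu$, take $x'$ from \eqref{eq:margin} and put $t:=\|x'-x_k\|$. Then
\[
\rho_k\mu(1+t)<L_ft+\eps_k(1+t)\le(L_f+1)(1+t).
\]

2. Upper semi-continuity and $\varphi\le B$ give $\limsup_{\tau\downarrow0}\varphi_\tau(x^\circ)\le\varphi(x^\circ)$. Hence the penalty term vanishes at $x^\circ$ for large $k$. By \eqref{eq:gap} and the safeguard, $\varphi(x_k)\le(f(x^\circ)-f(x_k))/\rho_k$ for such $k$.

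If $\rho_k\to\infty$, all the cluster points therefore lie in $F$. Proposition~\ref{prop:limit} then bounds the weights along a subsequence of the iterations at which the parameter is increased. These weights equal $\rho_k$ by (C), a contradiction. Thus $\{\rho_k\}$ is bounded. The iterates eventually lie in the closed set $F$, and the second part of Theorem~\ref{thm:main} applies.
\end{proof}

\begin{corollary}\label{cor:count}
Assume (H1)--(H3), with $X$ compact and margin $\mu$, and let $0<\eps\le\min\{1,\mu\}$. Run Algorithm~\ref{alg2} with $\rho_0=1$, $\sigma=2$ and $\eps_k=\eps$ until the penalty parameter is left unchanged. The last iterate is strictly feasible and $\eps$-stationary. The total number of cuts is
\begin{itemize}
\item $O(\eps^{-4})$ with $\tau=\eps/(2L+2)$, if $\varphi$ is Lipschitz with constant $L$;
\item $O(\eps^{-7})$ with $\tau=\eps^2/(16B)$, in general.
\end{itemize}
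The constants depend only on $L_f$, $M$, $\Delta$, $B$, $\mu$ and, in the first case, $L$.
\end{corollary}

\begin{proof}
The first claim is (C). By Theorem~\ref{thm:exact}, the parameters do not exceed $\bar\rho:=\max\{1,2(L_f+1)/\mu\}$, so there are at most $1+\log_2\bar\rho$ outer iterations. In the first case $G=O(1)$, $\kappa=O(\eps^{-1})$ and $T=O(\eps^{-2})$. In the second case $G=O(\eps^{-1})$, $\kappa=O(\eps^{-2})$ and $T=O(\eps^{-4})$. Now apply \eqref{eq:count}.
\end{proof}

\section{Examples}

This section compares the methods with ordinary cutting surfaces on instances that can be analyzed exactly. For a fixed index set and a finite $U\subseteq Y$, write $\varphi_U:=\max_{y\in U}g(\cdot,y)$.

\subsection{A discontinuous value function}

Let $X=[-1,1]$, $f(x)=-x$, $Y(x)=\{y\in[-2,2]:y^2=x\}$ and $g(x,y)=1+y$. Then $\varphi(x)=-\infty$ for $x<0$ and $\varphi(x)=1+\sqrt x$ on $[0,4]$, so $F=[-1,0)$ is not closed. Each index belongs to $Y(x)$ for a single value of $x$, hence an ordinary cut excludes at most one point.

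Here $D(x)=\{1/(1+2\sqrt x)\}$ on $[0,1]$. Thus eNNAMCQ holds on $X$ and the origin is the only stationary point. By the results of Section~4, both algorithms keep the penalty parameter bounded and converge to the origin through points that are eventually feasible.

\subsection{Comparison with the basic method of Bigi and Tomassini}

Let $X=[-1,1]^2$, $Y=[-1,1]$, $f(x)=-x_1-2x_2$ and
\begin{equation}\label{eq:stairs}
g(x,y)=\min\{x_1-y,\ x_2+y,\ 2\}.
\end{equation}
This is the max-min form of the linear constraint ``$x_2+y\le0$ for all $y\in[-1,x_1]$''. On $X$, the lower-level maximizer is $y=(x_1-x_2)/2$ and $\varphi(x)=(x_1+x_2)/2$. The qualification eNNAMCQ holds everywhere, and all the standing assumptions of \cite{BT} hold except Clarke regularity of $g(\cdot,y)$. No point $(s,-s)$ with $|s|<1$ is stationary.

\begin{proposition}
For every $s\in(-1,1)$, Algorithm~1 of \cite{BT} with $Y_0=\{-1,1\}$ and $\rho_0=4$ has a run that converges to $(s,-s)$. In this run the penalty parameter is constant and every iterate is a strict local minimizer of its subproblem.
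\end{proposition}

\begin{proof}
Let $y<y'$ be consecutive elements of the current index set $U$ with $s\in[y,y']$, and let $x=(y',-y)$. For small $d$ we have $\varphi_U(x+d)=\max\{d_1,d_2\}$. The penalized objective therefore changes by $-d_1-2d_2+4\max\{0,d_1,d_2\}$, which is positive for $d\ne0$. So $x$ may be returned.

Since $\varphi_U(x)=0<\varphi(x)$, the algorithm keeps the penalty parameter and adds the index $(y+y')/2$. The interval that contains $s$ is halved at every iteration, and the claim follows.
\end{proof}

The same constraint shows that the requirement $\delta=o(\tau)$ in Algorithm~\ref{alg1} cannot be relaxed to $\delta=\theta\tau$, however small $\theta>0$ is. Put $c:=(1/2,1/2)$, and take $f(x)=-b^\top x$ with $b$ not parallel to $c$ and $\|b-c\|^2\le2\theta$. For small $\tau$ choose
\[
z:=(\tau\|b\|^2/2-2\delta)(1,1),\qquad W:=\{(z,0)\},\qquad u:=z-\tau b.
\]
Then $\varphi_{\tau,W}(u)=-2\delta$ and $\nabla\varphi_{\tau,W}(u)=b$, so $u$ is stationary for \eqref{pen} with $\lambda=1$. From $\varphi(x)\le c^\top x$ we get
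\[
\varphi_\tau(u)\le c^\top u+\frac\tau2\|c\|^2=\varphi_{\tau,W}(u)+\frac\tau2\|b-c\|^2\le\varphi_{\tau,W}(u)+\delta.
\]
Hence $u$ is accepted in line~8. These iterates converge to the origin, which is not stationary.

\subsection{Comparison with all deterministic methods based on ordinary cuts}

Consider any deterministic method that knows $f$ and $X$ and accesses the constraint as follows. It queries a point within distance one of $X$, and it receives a lower-level maximizer $y$ together with the entire function $g(\cdot,y)$. All other computations are free, including global optimization. Finally, it outputs a point of $X$.

The next result shows that no such method achieves a bound like that of Corollary~\ref{cor:count}. The proof hides a direction that is far from parallel to every difference of two queries, a device that appears in the lower bounds of Ding and Yuan \cite{DY}.

\begin{proposition}
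Let $n=m+1$, and suppose that the method makes at most $N$ queries, where $N+2\le e^{m/64}$. There is an instance on which its output is not $\frac1{10}$-stationary. The instance has a fixed index set, margin $\frac1{10}$, and constants $L_f=1$, $M=0$, $\Delta=4$, $B=6$, $L=3$.
\end{proposition}

\begin{proof}
Write $x=(p,t)\in\R^m\times\R$. Let $X=\{(p,t):\|p\|\le1,\ |t|\le2\}$, $f(p,t)=t$ and $Y=\{y:\|y\|\le2\}$. Answer each query $(p,t)$ with $y=p$ and the function
\[
(p',t')\mapsto\min\{6,\,-2\|p'-p\|-t'\}.
\]
Let $Q\subset\R^m$ consist of the origin and the $p$-components of the queries and of the output.

For a unit vector $d$, the set of unit vectors $e$ with $|e^\top d|>1/4$ has normalized measure at most $2\exp(-m/32)$ \cite[Lemma 2.2]{Ball}. There are fewer than $(N+2)^2/2$ pairs of distinct points in $Q$. Hence some unit vector $e$ satisfies $|e^\top(p-p')|\le\|p-p'\|/4$ for all $p,p'\in Q$.

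Let $P$ be the orthogonal projection onto $e^\perp$. Then $|e^\top(p-p')|\le\|P(p-p')\|/3$ on $Q$. By McShane's extension theorem, there is a $\frac13$-Lipschitz function $\psi$ on $e^\perp$ with $\psi(Pp)=e^\top p$ on $Q$. The function $h(p):=e^\top p-\psi(Pp)$ is $1.1$-Lipschitz and vanishes on $Q$. Define
\[
g((p,t),y):=\min\{6,\ h(y)-2\|p-y\|-t\}.
\]
For $\|p\|\le2$ and $|t|\le3$, the unique maximizer is $y=p$ and $\varphi(p,t)=h(p)-t$. This instance is therefore consistent with all the answers.

For $x=(p,t)\in X$, every $\xi\in\co S_{1/10}(x)$ has the form $(e+b,-1)$ with $b\perp e$ and $\|b\|\le1/3$. If such a $\xi$ exists, then $t\le1.1^2+0.2<3/2$. Thus $x'=(p,t+1/2)$ lies in $X$ and satisfies \eqref{eq:margin} with $\mu=1/10$.

Finally, suppose that the output $x=(p,t)$ is feasible, so that $t\ge h(p)=0$. Take $x'=(-e,t-1/3)\in X$. Every $\xi$ as above satisfies
\[
\xi^\top(x'-x)=-1-e^\top p-b^\top p+\tfrac13\le-1+\tfrac14+\tfrac13+\tfrac13<0.
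\]
Whatever the weight, the left-hand side of \eqref{eq:crit} is then at most $-1/3$. Since $\|x'-x\|<2.1$, inequality \eqref{eq:crit} fails for $\eps=1/10$.
\end{proof}

\section{Conclusions}

The convergence and exactness theorems for penalized cutting surface methods hold without Clarke regularity and for moving index sets, provided that the cuts approximate the upper Moreau envelope of the value function with accuracy $o(\tau)$. Both levels may be solved inexactly, and a proximal variant needs a number of cuts that is independent of the dimension. The examples show that ordinary cuts can lead to nonstationary limits, and that deterministic methods restricted to them need exponentially many.

Some questions remain. The bounds count cuts and do not include the cost of computing them, which can be high without structure such as that in Remark~\ref{rem:oracle}. The exponents in Corollary~\ref{cor:count} are not claimed to be optimal, and it is open whether discontinuous value functions are really harder than Lipschitz ones. The methods have not been tested numerically.

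\end{document}
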